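\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Courtade--Wesel Rate Distortion Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade and Wesel found the rate distortion regions of two networks in which a finite-alphabet memoryless source pair is encoded separately and reproduced under expected logarithmic loss. In one network the loss is charged on the pair, and in the other on a single source. We prove both results without quoting any coding theorem. The first region reduces to a single inequality. Its converse is one entropy calculation, and each of its points is attained by binning a suitable prefix of each source. The second region uses the same decoder together with a short covering argument.
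\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}
Under logarithmic loss, a decoder announces a probability distribution $q$ for each source symbol $a$ and pays $\log(1/q(a))$. Two papers determine the two-encoder regions that concern us:
\begin{itemize}
\item Courtade and Wesel \cite{CW} obtained Theorems \ref{thm:JD} and \ref{thm:XD} below. For Theorem \ref{thm:JD}, they turn a lossy code into a lossless one by repeating it, counting the sequences in a distortion ball, and adding a layer of binning. They then invoke the Slepian--Wolf converse \cite{SW}. Their direct part time-shares codes supplied by the Wyner--Ziv theorem \cite{WZ}. They reduce Theorem \ref{thm:XD} to the theorem of Ahlswede and K\"orner \cite{AK} and Wyner \cite{W}.
\item Courtade and Weissman \cite{CWe} solved the CEO problem and the general two-encoder problem under this loss. They recover Theorem \ref{thm:JD} as a quick corollary of their CEO theorem \cite[Thms.~3 and 4]{CWe}. That theorem rests on the Berger--Tung inner bound, an outer bound with three auxiliary variables, and a comparison at the five extreme points of a polyhedron.
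\end{itemize}

\subsection{Our Contribution}
We derive Theorem \ref{thm:JD} from two observations:
\begin{itemize}
\item The entropy of a message is limited both by its rate and by the entropy of its source. Subtracting the two resulting bounds from $H(X,Y)$ gives every constraint of the region at once.
\item Let each encoder select a prefix of its source whose entropy fills its rate. Lengthen the prefixes until their joint entropy fills the sum rate. At that moment both prefixes can still be decoded from their bin indices, and they reveal all the information that the decoder needs.
\end{itemize}
This proof has no auxiliary variables, quantization, extreme points, or convexity argument. Its only coding step is one union bound, which we give in full.

We have not found the one-inequality form of the region or the rule for choosing the prefixes in earlier work. The supporting tools are known. Lemma \ref{lem:lower} appears in \cite{CW,CWe}, and Lemma \ref{lem:bin} is the direct part of \cite{SW} for prefixes, proved by Cover's random binning \cite{Cover}. Describing only a fraction of the symbols is already implicit in the time-sharing of \cite{CW}. For Theorem \ref{thm:XD} the gain is more modest: the direct part avoids joint typicality and the Markov lemma, while the converse is the classical one of \cite{AK,W} with Lemma \ref{lem:lower} in place of Fano's inequality.

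Section \ref{sec:problem} sets up the networks and states the theorems. Section \ref{sec:proofs} proves Theorem \ref{thm:JD}, Section \ref{sec:conc} concludes, and the Appendix proves Theorem \ref{thm:XD}.

\section{Problem Statement and Results}\label{sec:problem}
Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with an arbitrary distribution $p(x,y)$ on a finite set $\mathcal X\times\mathcal Y$. Logarithms have base 2, $X^k=(X_1,\dots,X_k)$, and $t^+=\max\{t,0\}$.

\begin{definition}
The decoder's target is $A=(X,Y)$ in the Joint Distortion (JD) network and $A=X$ in the X-Distortion (XD) network. Its alphabet is denoted by $\mathcal A$.
\end{definition}

A code of length $n$ and rates $(R_x,R_y)$ has messages $F=f(X^n)$ and $G=g(Y^n)$, which take at most $2^{nR_x}$ and $2^{nR_y}$ values. From $(F,G)$ the decoder computes distributions $q_1,\dots,q_n$ on $\mathcal A$. The distortion is
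\[
d(A^n,q^n)=\frac1n\sum_{i=1}^n\log\frac1{q_i(A_i)}.
\]

\begin{definition}
A nonnegative triple $(R_x,R_y,D)$ is achievable if there are codes of rates $(R_x,R_y)$ with $\limsup_{n}\E\, d(A^n,q^n)\le D$.\footnote{An ordinary limit is used in \cite{CW}. The closure is the same: repeating a fixed code, with uniform $q_i$ on the leftover symbols, gives codes of all lengths whose expected distortion converges to that of the fixed code.} The closure of the set of achievable triples is called $\mathcal R$ for the JD network and $\mathcal R_x$ for the XD network.
\end{definition}

\begin{theorem}\label{thm:JD}
For $R_x,R_y,D\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $(R_x,R_y,D)\in\mathcal R$.
\item[(b)] There are $\delta_x,\delta_y\ge0$ with $\delta_x+\delta_y\le D$ and
\begin{align*}
R_x+\delta_x&\ge H(X|Y),\\
R_y+\delta_y&\ge H(Y|X),\\
R_x+R_y+D&\ge H(X,Y).
\end{align*}
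\item[(c)] With $\bar R_x=\min\{R_x,H(X)\}$ and $\bar R_y=\min\{R_y,H(Y)\}$,
\begin{equation}\label{eq:one}
D\ge H(X,Y)-\bar R_x-\bar R_y.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:XD}
A nonnegative triple $(R_x,R_y,D_x)$ lies in $\mathcal R_x$ if and only if
\begin{equation}\label{eq:XD}
R_x+D_x\ge H(X|U),\qquad R_y\ge I(Y;U)
\end{equation}
for some distribution $p(x,y)p(u|y)$ with $|\mathcal U|\le|\mathcal Y|+2$.
\end{theorem}

The equivalence of (a) and (b) is \cite[Thm.~1]{CW}, and Theorem \ref{thm:XD} is \cite[Thm.~2]{CW}.

\section{Proofs}\label{sec:proofs}
Beyond the basic properties of entropy, Theorem \ref{thm:JD} needs only the following fact. Suppose $B$ consists of at most $n$ independent finite-valued components whose distributions come from a fixed finite list. Then $\log(1/p(B))$ has mean $H(B)$ and variance $O(n)$. By Chebyshev's inequality,
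\begin{equation}\label{eq:lln}
\log\frac1{p(B)}=H(B)+o(n)\quad\text{in probability}.
\end{equation}

\subsection{Properties of $d(\cdot)$}
The decoder must pay for the entropy that its messages leave unresolved.

\begin{lemma}\label{lem:lower}
Every code satisfies $n\,\E\, d(A^n,q^n)\ge H(A^n|F,G)$.
\end{lemma}
\begin{IEEEproof}
Given $(F,G)$, the product $\prod_i q_i$ is a distribution on $\mathcal A^n$. The difference between the two sides is the average relative entropy $D(p_{A^n|F,G}\,\|\prod_i q_i)$, which is nonnegative.
\end{IEEEproof}

If the decoder can guess data that leave the symbols independent, it need pay little more.

\begin{lemma}\label{lem:upper}
Fix $\epsilon>0$ and put $L=\log\bigl(|\mathcal A|/(1-2^{-\epsilon})\bigr)$. Suppose that $A_1,\dots,A_n$ are independent given a finite random variable $W$. From any guess $\hat W$ with values in the support of $W$, one can compute $q^n$ such that $d(a^n,q^n)\le L$ for all $a^n$ and
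\[
\E\, d(A^n,q^n)\le \tfrac1nH(A^n|W)+\epsilon+L\Pr\{\hat W\ne W\}.
\]
\end{lemma}
\begin{IEEEproof}
Take
\[
q_i(a)=2^{-\epsilon}p_{A_i|W}(a|\hat W)+(1-2^{-\epsilon})/|\mathcal A|.
\]
The second term keeps every loss below $L$. When $\hat W=W$, the first term bounds the $i$th loss by $\epsilon+\log(1/p(A_i|W))$, a nonnegative variable of mean $\epsilon+H(A_i|W)$. Finally, $\sum_iH(A_i|W)=H(A^n|W)$ by conditional independence.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:JD}}
We first check that (b) and (c) agree. Put $\alpha=H(X|Y)-R_x$ and $\beta=H(Y|X)-R_y$. On expanding the minima, \eqref{eq:one} says that $D$ is at least each of
\[
\alpha,\quad \beta,\quad H(X,Y)-R_x-R_y,\quad -I(X;Y).
\]
Thus (b) implies (c). The third number is $\alpha+\beta+I(X;Y)$, so (c) gives $D\ge\max\{0,\alpha,\beta,\alpha+\beta\}=\alpha^++\beta^+$. Then (b) holds with $\delta_x=\alpha^+$ and $\delta_y=\beta^+$.

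\begin{claim}\label{cl:JDconv}
Every point of $\mathcal R$ satisfies \eqref{eq:one}.
\end{claim}
\begin{IEEEproof}
The message $F$ is a function of $X^n$ with at most $2^{nR_x}$ values, so $H(F)\le n\bar R_x$. Likewise $H(G)\le n\bar R_y$. By Lemma \ref{lem:lower},
\begin{align*}
n\,\E\, d(A^n,q^n)&\ge nH(X,Y)-H(F,G)\\
&\ge n\bigl(H(X,Y)-\bar R_x-\bar R_y\bigr).
\end{align*}
Inequality \eqref{eq:one} is preserved under limits.
\end{IEEEproof}

For the direct part we bin prefixes. Their lengths $k,l\in\{0,\dots,n\}$ may depend on $n$ in any way.

\begin{lemma}\label{lem:bin}
Let $S=X^k$ and $T=Y^l$. Suppose that, for constants $r_x,r_y,c\ge0$,
\begin{equation}\label{eq:sw}
\begin{gathered}
H(S|T)\le nr_x+c,\qquad H(T|S)\le nr_y+c,\\
H(S,T)\le n(r_x+r_y)+c.
\end{gathered}
\end{equation}
For every $\epsilon>0$ there are messages $f(S)$ and $g(T)$, of rates $r_x+\epsilon$ and $r_y+\epsilon$, from which $(S,T)$ can be guessed with error probability tending to $0$.
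\end{lemma}
\begin{IEEEproof}
Choose all labels $f(s)$ and $g(t)$ independently and uniformly, from sets of sizes $M=\lfloor2^{n(r_x+\epsilon)}\rfloor$ and $N=\lfloor2^{n(r_y+\epsilon)}\rfloor$. Guess a most probable pair among those in the support that carry the received labels. If there is none, guess a fixed pair in the support.

An error at $(s,t)$ requires another pair, of probability at least $p(s,t)$, to receive the same labels. At most $p(t)/p(s,t)$ such pairs share the coordinate $t$, at most $p(s)/p(s,t)$ share $s$, and at most $1/p(s,t)$ share neither. Hence the mean error probability is at most
\[
\E\min\Bigl\{1,\ \frac{p(T)/M+p(S)/N+1/(MN)}{p(S,T)}\Bigr\}.
\]
By \eqref{eq:lln} and \eqref{eq:sw}, each of the three ratios is at most $2^{-n\epsilon/2}$ with probability tending to $1$. So the expectation tends to $0$. Fix labels that do no worse than the mean.
\end{IEEEproof}

\begin{claim}\label{cl:JDach}
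Every nonnegative triple satisfying \eqref{eq:one} is in $\mathcal R$.
\end{claim}
\begin{IEEEproof}
By \eqref{eq:one} we can choose $r_x\in[0,\bar R_x]$ and $r_y\in[0,\bar R_y]$ whose sum is $r=(H(X,Y)-D)^+$. Put $c=H(X)+H(Y)$.

Start with the shortest prefixes satisfying $H(X^k)\ge nr_x$ and $H(Y^l)\ge nr_y$. Their lengths are at most $n$, and their joint entropy is at most $nr+c$. While the joint entropy is below $nr$, add one symbol to either prefix that is shorter than $n$. Such a prefix exists, since $H(X^n,Y^n)\ge nr$. Each step adds at most $c$ bits, so the final prefixes $S,T$ satisfy
\[
H(S)\ge nr_x,\quad H(T)\ge nr_y,\quad nr\le H(S,T)\le nr+c.
\]
Subtracting $H(T)$ or $H(S)$ from $H(S,T)$ gives \eqref{eq:sw}. By Lemma \ref{lem:bin}, the decoder can guess $W=(S,T)$ with vanishing error probability at rates $(R_x+\epsilon,R_y+\epsilon)$.

The variable $W$ lists a separate function of each pair $A_i=(X_i,Y_i)$, so these pairs remain independent given $W$. Moreover,
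\[
H(A^n|W)=nH(X,Y)-H(S,T)\le n\bigl(H(X,Y)-r\bigr),
\]
which is at most $nD$. By Lemma \ref{lem:upper}, $(R_x+\epsilon,R_y+\epsilon,D+\epsilon)$ is achievable. Let $\epsilon\to0$.
\end{IEEEproof}

Claims \ref{cl:JDconv} and \ref{cl:JDach} show that (a) and (c) are equivalent, which completes the proof.

\subsection{Proof of Theorem \ref{thm:XD}}
If the decoder were handed the auxiliary sequence $U^n$, the lemmas above would already give the required code. We keep that code and let the $Y$-encoder send the best substitute for $U^n$ from a fixed list. The Appendix carries this out and proves the converse.

\section{Conclusion}\label{sec:conc}
For a finite-alphabet memoryless pair, the least joint distortion in $\mathcal R$ at rates $(R_x,R_y)$ is $(H(X,Y)-\bar R_x-\bar R_y)^+$. No code does better, because its messages carry at most $\bar R_x+\bar R_y$ bits per symbol. Binning two prefixes approaches this value, because the prefixes can be lengthened until the entropy lost to their correlation has been made up. The XD network needs one further coding step, in which the $Y$-encoder searches a list.

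\section*{Appendix}
This appendix proves Theorem \ref{thm:XD} in full. We use Carath\'eodory's theorem: in an affine space of dimension $s$, each point of the convex hull of a set is a convex combination of at most $s+1$ points of that set. In particular, the convex hull of a compact set is compact. The geometric step below is standard; see \cite{AK,WW}.

\begin{claim}
Every point of $\mathcal R_x$ satisfies \eqref{eq:XD} for some $p(u|y)$ with $|\mathcal U|\le|\mathcal Y|+2$.
\end{claim}
\begin{IEEEproof}
Given a code, put $U_i=(G,X^{i-1},Y^{i-1})$. This is a function of $Y_i$ and of source pairs independent of $(X_i,Y_i)$, so $X_i-Y_i-U_i$ is a Markov chain. Lemma \ref{lem:lower} and the chain rule give
\begin{align*}
nR_x+n\,\E\, d(X^n,q^n)&\ge H(F)+H(X^n|F,G)\\
&\ge H(X^n|G)\ge\textstyle\sum_i H(X_i|U_i).
\end{align*}
Since the source pairs are independent,
\begin{align*}
nR_y\ge I(X^n,Y^n;G)&=\textstyle\sum_i I(X_i,Y_i;U_i)\\
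&\ge\textstyle\sum_i I(Y_i;U_i).
\end{align*}
Let $\mathcal P$ be the set of pairs $(I(Y;U),H(X|U))$ over all finite $U$ with $X-Y-U$. It remains to show that $\mathcal P$ is convex and compact, and that $|\mathcal Y|+2$ letters suffice for each of its points. Convexity then allows us to average over $i$, and compactness allows us to pass to limits.

Discard the letters $y$ of probability zero. For a distribution $\pi$ on $\mathcal Y$, put $\pi'(x)=\sum_y\pi(y)p(x|y)$ and
\[
\Gamma(\pi)=\bigl(\pi,H(\pi),H(\pi')\bigr).
\]
Through $p(x,y,u)=\lambda_u\pi_u(y)p(x|y)$, the admissible $U$ correspond exactly to the convex combinations $\sum_u\lambda_u\Gamma(\pi_u)$ with first component $p_Y$. The other two components are then $H(Y|U)$ and $H(X|U)$. Thus $\mathcal P$ is an affine image of a slice of the convex hull of the range of $\Gamma$. This range is compact and lies in an affine space of dimension $|\mathcal Y|+1$. Carath\'eodory's theorem gives the required properties.
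\end{IEEEproof}

The direct part uses a one-shot covering bound of a familiar kind. Sharper bounds, based on a change of measure or on the rank of a random codeword, are in \cite{MU,EF}. Symmetry suffices here.

\begin{lemma}\label{lem:cover}
Let $B,C$ be finite random variables, let $0\le\varphi(b,c)\le L$, and put $\rho=p(B,C)/(p(B)p(C))$. For every integer $N\ge1$ and every $K>0$, there are $c_1,\dots,c_N$ with
\begin{multline*}
\E\min_j\varphi(B,c_j)\le\E\,\varphi(B,C)\\
+L\Bigl(\Pr\{\rho>K\}+\frac K{N+1}\Bigr).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Draw $C_1,\dots,C_N$ from the distribution of $C$, independently of each other and of $(B,C)$. Let $E$ be the event that $\varphi(B,C)<\min_j\varphi(B,C_j)$. If $C$ were also independent of $B$, symmetry among the $N+1$ samples would give $E$ probability at most $1/(N+1)$. The true distribution has density $\rho$ with respect to that one, so
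\[
\Pr(E)\le\Pr\{\rho>K\}+K/(N+1).
\]
Now take expectations in $\min_j\varphi(B,C_j)\le\varphi(B,C)+L\mathbf 1_E$, and fix a list that does no worse than the mean.
\end{IEEEproof}

We apply this with $\varphi$ equal to the conditional cost of the rest of the code, a device that goes back to \cite{W}.

\begin{claim}
If a nonnegative triple satisfies \eqref{eq:XD} for some $p(u|y)$ with finite $\mathcal U$, then it lies in $\mathcal R_x$.
\end{claim}
\begin{IEEEproof}
Fix $\epsilon>0$, and let the triples $(X_i,Y_i,U_i)$ be i.i.d. Let $k\le n$ be the largest integer with $kH(X|U)\le nR_x$, and put $W=(X^k,U^n)$. The $X_i$ are independent given $W$. By \eqref{eq:XD} and the maximality of $k$,
\[
H(X^n|W)=(n-k)H(X|U)\le nD_x+H(X|U).
\]
Apply Lemma \ref{lem:bin} to the source pair $(X,U)$, with $S=X^k$, $T=U^n$, $r_x=R_x$, $r_y=H(U)$, and $c=0$. A decoder holding $U^n$ can compute the second message itself. So there is a message $F=f(X^k)$ of rate $R_x+\epsilon$ such that $W$ can be guessed from $(F,U^n)$ with vanishing error probability. Lemma \ref{lem:upper} turns this guess into a reproduction $q^n[F,U^n]$. It is defined for all values of its arguments, its distortion never exceeds $L$, and its mean distortion is at most $D_x+\epsilon+o(1)$.

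For $y^n$ of positive probability, define
\[
\varphi(y^n,u^n)=\E\bigl[d(X^n,q^n[F,u^n])\bigm|Y^n=y^n\bigr].
\]
Since $X^n-Y^n-U^n$ is a Markov chain, $\E\,\varphi(Y^n,U^n)$ is the mean distortion just bounded. Apply Lemma \ref{lem:cover} with $(B,C)=(Y^n,U^n)$, $N=\lfloor2^{n(R_y+\epsilon)}\rfloor$, and $K=2^{n(R_y+\epsilon/2)}$. By \eqref{eq:lln}, $\frac1n\log\rho$ tends to $I(Y;U)\le R_y$ in probability. Hence
\[
\E\min_j\varphi(Y^n,c_j)\le D_x+\epsilon+o(1).
\]
The $Y$-encoder sends a minimizing index $j$, and the decoder outputs $q^n[F,c_j]$. Because $j$ is a function of $Y^n$, the left side above is exactly the expected distortion of this code. Thus $(R_x+\epsilon,R_y+\epsilon,D_x+\epsilon)$ is achievable for every $\epsilon>0$.
\end{IEEEproof}

\end{document}
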